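\documentclass{article}
\usepackage{times}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true]{hyperref}
\setlist{noitemsep,topsep=2pt,leftmargin=*}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\Lbar}{\overline{\mathcal{L}}}
\newcommand{\Lemp}{\mathcal{L}^{\mathrm{emp}}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for the\\Stochastic Penalty-Barrier Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Stochastic Penalty-Barrier Method (SPBM) of Bos\'ak et al.\ trains non-smooth, non-convex models under constraints. Its convergence theorem says that, on tame problems, the values of the limiting Lagrangian converge and all limit points are critical. We give a short proof of the full theorem. Near a non-critical point of a tame function, all subgradients satisfy the inequality that a convex function would satisfy at a nearby point of lower value. The squared-distance computation of the convex subgradient method therefore applies. The proof uses no differential inclusion, no stratification and no stochastic approximation theorem. From o-minimality it takes only the monotonicity theorem and definable choice.
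\end{abstract}

\section{Introduction}

Requirements such as fairness, or agreement with a physical law, can be imposed on a neural network as constraints. Training then becomes the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}\ \mathbb{E}[f(x,\xi)]\quad\text{s.t.}\quad \mathbb{E}[g_i(x,\xi)]\le 0,\qquad i=1,\dots,m,
\end{equation}
in which the functions are usually neither smooth nor weakly convex. They are, however, usually \emph{tame}, that is, definable in an o-minimal structure.

Bos\'ak et al.~\cite{spbm} introduced SPBM for \eqref{eq:problem} and proved a convergence theorem in the tame setting. Their proof takes fifteen lemmas to verify the hypotheses of a theorem of Davis et al.~\cite{ddkl}, which compares the iterates with the solutions of a differential inclusion. It also quotes a chain rule and a Sard theorem, both derived from Whitney stratifications. For a convex function, in contrast, one analyses the subgradient method by expanding the squared distance to a minimizer. This suggests a question:
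\begin{quote}
\emph{Does the convex argument already suffice in the tame setting?}
\end{quote}
We show that it does, when it is applied locally and the minimizer is replaced by an auxiliary point. This note contributes the following:
\begin{itemize}
\item \emph{A local substitute for convexity:} near a non-critical point $z$, we find a point $q$ and a number $\eta>0$ such that all subgradients $v$ at all nearby $x$ satisfy $\ip{v}{x-q}\ge F(x)-F(z)+2\eta$ (Lemma~\ref{lem:aux}). The proof consists of adding two inequalities.
\item \emph{A complete proof:} we derive the main theorem of \cite{spbm}, with the same assumptions and conclusions, from the textbook facts in Section~\ref{sec:prelim}. The semismoothness and Sard properties that we need are proved here, each from one definable curve.
\end{itemize}

\paragraph{Related work.}
The standard analysis of subgradient methods on tame functions passes to continuous time \cite{bhs,ddkl,bp}; see \cite{survey} for an exposition. Bolte, Pauwels and R\'ios-Zertuche \cite{bpr} recover its deterministic conclusions using closed measures and a superposition principle. Lai and Song \cite{ls} and Chzhen and Schechtman \cite{cs} work in discrete time with Lipschitz stratifications, and obtain finer results under more restrictive hypotheses.

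The closest earlier work is Norkin's theory of generalized differentiable functions \cite{norkin,mgn,en}, which builds on a convergence scheme of Nurminski \cite{nurminski}. It also stays in discrete time, and it takes the conclusions of our Lemmas~\ref{lem:semi} and~\ref{lem:sard} as hypotheses. We follow its plan of a local descent step followed by a level-crossing argument; the latter also appears in \cite[Section~3.3]{ddkl}. The difference is the local step. In that theory one estimates the time needed to leave a ball, and a separate lemma on weighted averages supplies an iterate whose subgradient correlates with the average of the preceding ones.\footnote{This summary of the local step of \cite{mgn,en} is from memory. None of our proofs depends on it.} Lemma~\ref{lem:aux} replaces both by the classical convex computation \cite{shor}. We do not know of an earlier use of such an auxiliary point for this purpose.

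The other ingredients are known. Lemma~\ref{lem:semi} is due to Bolte, Daniilidis and Lewis \cite{bdl}. Our proof adapts the curve argument of Davis and Drusvyatskiy \cite{dd}, and avoids their use of the projection formula by working at points of differentiability, a reduction that goes back to Qi and Sun \cite{qs}. Lemma~\ref{lem:sard} is contained in \cite[Theorem~5]{bp}, which extends \cite{bdls}. The passage from semismoothness to conservativity in Lemma~\ref{lem:cons} is due to \cite{dd,blp}. Freezing the dual and penalty variables at their limits is the idea of \cite{spbm}.

\section{Review of the Stochastic Penalty-Barrier Method (SPBM)}

Let the dataset have $M$ samples. A mini-batch of size $B$ is an index $\bj\in\{1,\dots,M\}^B$, so there are $N=M^B$ mini-batches. Write $\bar f(\cdot\,;\bj)$ and $\bar g_i(\cdot\,;\bj)$ for the averages of the objective and the constraints over $\bj$. The mini-batch Lagrangian is
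\[
\Lbar_p(x,\lambda;\bj)=\bar f(x;\bj)+\sum_{i=1}^m\lambda_ip_i\,\varphi\bigl(\bar g_i(x;\bj)/p_i\bigr),
\]
where $\varphi$ is the quadratic-logarithmic or the quadratic-reciprocal penalty/barrier function of \cite{spbm}. We use only that $\varphi:\R\to\R$ is $C^1$, satisfies $\varphi'>0$, and is definable in $\R_{\exp}$. With $\partial$ the Clarke subdifferential, set
\begin{equation}\label{eq:field}
\Lemp_p(x,\lambda)=\frac1N\sum_{\bj}\Lbar_p(x,\lambda;\bj),
\qquad
\mathcal{D}_p(x,\lambda)=-\frac1N\sum_{\bj}\partial_x\Lbar_p(x,\lambda;\bj).
\end{equation}

The version of SPBM analysed in \cite[Algorithm~2]{spbm} starts from $x^0=s^0$, $\lambda^0$ and $p^0$. At iteration $k$ it draws a batch $\bj^k$. Let $w^k_{\bj}\in\partial_x\Lbar_{p^k}(x^k,\lambda^k;\bj)$ be the subgradient that the oracle would return on the batch $\bj$, and put $\bar g^k_i=\bar g_i(x^k;\bj^k)$. The updates are
\begin{align}
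x^{k+1}&=x^k-\alpha^k\bigl(w^k_{\bj^k}+\mu(x^k-s^k)\bigr),\label{eq:x}\\
\lambda_i^{k+1}&=\Proj_{[0,\Lambda]}\bigl[\gamma^k\lambda_i^k+(1-\gamma^k)\lambda_i^k\varphi'(\bar g_i^k/p_i^k)\bigr],\label{eq:lambda}\\
p_i^{k+1}&=\Proj_{[\ell_c,u_c]}\Bigl[\kappa^kp_i^k+\frac{(1-\kappa^k)p_i^k}{\varphi'(\bar g_i^k)+\varepsilon_0}\Bigr]
\quad\text{or}\quad
p_i^{k+1}=\Proj_{[\ell_c,u_c]}\bigl[\rho\lambda_i^{k+1}\bigr],\label{eq:p}\\
s^{k+1}&=\delta s^k+(1-\delta)x^{k+1}.\label{eq:s}
\end{align}
One of the two rules in \eqref{eq:p} is used throughout. The constants satisfy $\mu\ge0$, $\delta\in[0,1)$, $\Lambda,\rho,\varepsilon_0>0$ and $0<\ell_c\le u_c$. The schedules $\alpha^k\ge0$ and $\gamma^k,\kappa^k\in[0,1]$ are deterministic, with
\begin{equation}\label{eq:schedules}
\sum_k\alpha^k=\infty,\qquad\sum_k(\alpha^k)^2<\infty,\qquad\sum_k(1-\gamma^k)<\infty,\qquad\sum_k(1-\kappa^k)<\infty.
\end{equation}
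From now on we consider only $k\ge1$, so that $(\lambda^k,p^k)$ lies in the box $\mathcal{P}=[0,\Lambda]^m\times[\ell_c,u_c]^m$.

\section{Preliminaries}\label{sec:prelim}

This section lists the results that we quote. The closed unit ball is denoted by $\ball$.

\paragraph{Tame theory.}
Fix an o-minimal structure containing $\R_{\exp}$. A set described by a first-order formula in definable sets and real constants is definable. The definable subsets of $\R$ are the finite unions of points and intervals. We use two basic theorems \cite[Chapters~3, 6 and~7]{vdd}.
\begin{itemize}
\item \emph{Monotonicity.} If $\psi:(a,b)\to\R$ is definable, then removing finitely many points splits $(a,b)$ into intervals on each of which $\psi$ is differentiable and monotone.
\item \emph{Definable choice.} If $E\subseteq\R\times\R^n$ is definable and its projection to $\R$ contains an interval $I$, then there is a definable $y:I\to\R^n$ with $(t,y(t))\in E$ for all $t\in I$.
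\end{itemize}

\paragraph{The Clarke subgradient.}
For a locally Lipschitz $h:\R^n\to\R$, the set $\partial h(x)$ is the convex hull of all limits of $\nabla h(x')$ as $x'\to x$ through points of differentiability. The following facts are in \cite[Chapter~2]{clarke}. The set $\partial h(x)$ is nonempty, compact and convex, and it lies in $L\ball$ if $h$ is $L$-Lipschitz near $x$. The map $\partial h$ is upper semicontinuous: given $z$ and $\varepsilon>0$, we have $\partial h(x)\subseteq\partial h(z)+\varepsilon\ball$ for all $x$ near $z$. The sum rule $\partial(h_1+h_2)(x)\subseteq\partial h_1(x)+\partial h_2(x)$ holds.

If $h$ is definable, so is the graph of $\partial h$. Indeed, gradients and closures have $\varepsilon$-$\delta$ definitions, and a convex hull in $\R^n$ consists of the convex combinations of $n+1$ points.

\paragraph{Martingales.}
A martingale that is bounded in $L^2$ converges almost surely \cite[Chapter~12]{williams}.

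\section{Convergence Analysis}

We first state the assumptions and reduce the main theorem to a statement about deterministic sequences, Proposition~\ref{prop:core}. That proposition is proved afterwards, in Sections~\ref{sec:tame} and~\ref{sec:core}.

\subsection{Assumptions and Direct Implications}

Both assumptions are those of \cite{spbm}.

\begin{assumption}[Bounded iterates]\label{asm:bounded}
For some constant $R$, almost surely $\|x^k\|\le R$ for all $k$.
\end{assumption}

\begin{assumption}[Tame data, sampling and oracle]\label{asm:tame}
All the functions $\bar f(\cdot\,;\bj)$ and $\bar g_i(\cdot\,;\bj)$ are locally Lipschitz and definable. The batches $\bj^k$ are independent and uniformly distributed. For each $\bj$, the subgradient $w^k_{\bj}$ is a Borel function of $(x^k,\lambda^k,p^k)$.
\end{assumption}

Put $\mathcal{X}=(R+1)\ball$. Choose $G$ such that, on $\mathcal{X}$, the finitely many functions $\bar f(\cdot\,;\bj)$ and $\bar g_i(\cdot\,;\bj)$ are $G$-Lipschitz and take values in $[-G,G]$.

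\begin{lemma}[Lipschitz constants]\label{lem:lip}
The functions $\Lbar_p(\cdot,\lambda;\bj)$ with $(\lambda,p)\in\mathcal{P}$ have a common Lipschitz constant $S$ on $\mathcal{X}$. As $(\lambda,p)\to(\hat\lambda,\hat p)$ in $\mathcal{P}$, the Lipschitz constant of $\Lbar_p(\cdot,\lambda;\bj)-\Lbar_{\hat p}(\cdot,\hat\lambda;\bj)$ on $\mathcal{X}$ tends to $0$.
\end{lemma}
\begin{proof}
The derivative of $t\mapsto\lambda_ip_i\varphi(t/p_i)$ is $\lambda_i\varphi'(t/p_i)$. So the two Lipschitz constants are at most
\[
G+G\sum_{i}\max_{|t|\le G}\lambda_i\varphi'(t/p_i)
\qquad\text{and}\qquad
G\sum_{i}\max_{|t|\le G}\bigl|\lambda_i\varphi'(t/p_i)-\hat\lambda_i\varphi'(t/\hat p_i)\bigr|.
\]
Both claims follow, since $\lambda_i\varphi'(t/p_i)$ is bounded and uniformly continuous on $[-G,G]\times\mathcal{P}$.
\end{proof}

\subsection{Proof of the Main Theorem}

\begin{theorem}[Convergence of SPBM; Theorems 1 and 3 of \cite{spbm}]\label{thm:main}
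Under Assumptions~\ref{asm:bounded} and~\ref{asm:tame}, the iteration \eqref{eq:x}--\eqref{eq:schedules} almost surely has the following properties:
\begin{enumerate}
\item $(\lambda^k,p^k)$ converges to a random point $(\hat\lambda,\hat p)\in\mathcal{P}$;
\item $\|x^k-s^k\|\to0$;
\item the sequence $\Lemp_{\hat p}(x^k,\hat\lambda)$ converges;
\item $0\in\mathcal{D}_{\hat p}(\hat x,\hat\lambda)$ for each limit point $\hat x$ of $(x^k)$.
\end{enumerate}
The map $\mathcal{D}_{\hat p}(\cdot,\hat\lambda)$, defined in \eqref{eq:field}, is a conservative field for $-\Lemp_{\hat p}(\cdot,\hat\lambda)$.
\end{theorem}

For the deterministic statement, take any $N$ locally Lipschitz definable functions $F_{\bj}:\R^n\to\R$ and set
\begin{equation}\label{eq:FD}
F=\frac1N\sum_{\bj}F_{\bj},\qquad D=\frac1N\sum_{\bj}\partial F_{\bj}.
\end{equation}
Like its summands, $D$ is definable, locally bounded and upper semicontinuous, with nonempty compact convex values. If $0\in D(z)$, we call $z$ a \emph{critical point} and $F(z)$ a \emph{critical value}.

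\begin{proposition}[Perturbed subgradient sequences]\label{prop:core}
Let $(x^k)$ be a bounded sequence such that
\begin{equation}\label{eq:perturbed}
x^{k+1}=x^k-\alpha^k(v^k+e^k+\zeta^k),\qquad v^k\in D(x^k).
\end{equation}
Suppose that $0\le\alpha^k\to0$, $\sum_k\alpha^k=\infty$, $e^k\to0$, and $\sum_k\alpha^k\zeta^k$ converges. Then $F(x^k)$ converges and all limit points of $(x^k)$ are critical.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the almost-sure event of Assumption~\ref{asm:bounded}. There $|\bar g_i^k|\le G$, and $\|w^k_{\bj}\|\le S$ by Lemma~\ref{lem:lip}, because $x^k$ is interior to $\mathcal{X}$.

\emph{Step 1 (Duals and penalties).}
The projections are nonexpansive and fix $\lambda_i^k$ and $p_i^k$. Hence \eqref{eq:lambda} gives $|\lambda_i^{k+1}-\lambda_i^k|=O(1-\gamma^k)$, and the first rule in \eqref{eq:p} gives $|p_i^{k+1}-p_i^k|=O(1-\kappa^k)$. These increments are summable. Under the second rule, $p^k$ is a continuous function of $\lambda^k$. This proves item~1.

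\emph{Step 2 (Prox-center).}
By \eqref{eq:s} and induction, $\|s^k\|\le R$. Hence $\|x^{k+1}-x^k\|\le(S+2\mu R)\alpha^k\to0$. Since
\[
x^{k+1}-s^{k+1}=\delta(x^k-s^k)+\delta(x^{k+1}-x^k),
\]
the finite number $L=\limsup_k\|x^k-s^k\|$ satisfies $L\le\delta L$. So $L=0$, which is item~2.

\emph{Step 3 (Noise).}
Let $\bar w^k=\frac1N\sum_{\bj}w^k_{\bj}$ and $\zeta^k=w^k_{\bj^k}-\bar w^k$. The vectors $w^k_{\bj}$ are determined by the earlier batches, while $\bj^k$ is uniform and independent of those batches. So the partial sums of $\sum_k\alpha^k\zeta^k$ form a martingale, with second moments at most $4S^2\sum_k(\alpha^k)^2$. The series therefore converges almost surely.

\emph{Step 4 (Conclusion).}
Fix a sample path on which it converges. Take $F_{\bj}=\Lbar_{\hat p}(\cdot,\hat\lambda;\bj)$ in \eqref{eq:FD}. These functions are locally Lipschitz and definable, and they give $F=\Lemp_{\hat p}(\cdot,\hat\lambda)$ and $D=-\mathcal{D}_{\hat p}(\cdot,\hat\lambda)$. By Lemma~\ref{lem:lip}, $\Lbar_{p^k}(\cdot,\lambda^k;\bj)$ is the sum of $F_{\bj}$ and a function whose Lipschitz constant on $\mathcal{X}$ tends to $0$. The sum rule gives $\dist(w^k_{\bj},\partial F_{\bj}(x^k))\to0$. Averaging over $\bj$, we find $v^k\in D(x^k)$ with $\bar w^k-v^k\to0$. Thus \eqref{eq:x} has the form \eqref{eq:perturbed}, with
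\[
e^k=\bar w^k-v^k+\mu(x^k-s^k)\to0.
\]
Proposition~\ref{prop:core} gives items~3 and~4. The last sentence of the theorem is Lemma~\ref{lem:cons}, with the signs of $F$ and $D$ reversed.
\end{proof}

\begin{remark}
Only Step~3 needs $R$ to be deterministic. That step also applies to $\zeta^k\mathbf{1}_{\{\|x^k\|\le R\}}$, for each integer $R$. So without Assumption~\ref{asm:bounded}, the conclusions hold almost surely on the event $\{\sup_k\|x^k\|<\infty\}$.
\end{remark}

\subsection{Proving the Semismoothness and Weak Sard Properties}\label{sec:tame}

From here on, $F$ and $D$ are as in \eqref{eq:FD}. Tameness is used only in the next two lemmas.

\begin{lemma}[Semismoothness]\label{lem:semi}
Let $z\in\R^n$ and $\varepsilon>0$. For all $x$ near $z$ and all $v\in D(x)$,
\begin{equation}\label{eq:semi}
|F(x)-F(z)-\ip{v}{x-z}|\le\varepsilon\|x-z\|.
\end{equation}
\end{lemma}
\begin{proof}
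The inequality is preserved by averaging, so we may assume that $N=1$ and $D=\partial F$. We may also assume that $z=0$ and $F(0)=0$. It suffices to prove \eqref{eq:semi} for $v=\nabla F(x)$ at the points of differentiability in an open ball around $0$, because it is preserved by limits in $(x,v)$ and by convex combinations in $v$.

Suppose that there is no such ball. Then the definable set
\[
A=\bigl\{x:\ F\text{ is differentiable at }x\text{ and }|F(x)-\ip{\nabla F(x)}{x}|>\varepsilon\|x\|\bigr\}
\]
has points of arbitrarily small positive norm. The set of these norms is definable, so it contains an interval $(0,t_0)$. Choose a definable curve $y:(0,t_0)\to A$ with $\|y(t)\|=t$.

Let $\psi$ be $F\circ y$ or a coordinate of $y$. Then $\psi$ is definable and $\psi(t)=O(t)$. By monotonicity, applied to $\psi$ and then to $\psi'$, the derivative $\psi'(t)$ exists for small $t$ and has a limit in $[-\infty,\infty]$ as $t\downarrow0$. By l'H\^opital's rule $\psi(t)/t$ has the same limit, which is therefore finite. Hence $\psi(t)=t\psi'(t)+o(t)$. Since $F$ is differentiable at $y(t)$, with bounded gradient as $t\downarrow0$, the ordinary chain rule gives
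\[
F(y(t))=\ip{\nabla F(y(t))}{t\,y'(t)}+o(t)=\ip{\nabla F(y(t))}{y(t)}+o(t).
\]
This contradicts $y(t)\in A$.
\end{proof}

\begin{lemma}[Weak Sard]\label{lem:sard}
Every nonempty open interval contains a number that is not a critical value.
\end{lemma}
\begin{proof}
Otherwise definable choice gives a curve $y$ on that interval with $F(y(t))=t$ and $0\in D(y(t))$. By monotonicity, $y$ is differentiable at some $t_0$. Apply \eqref{eq:semi} with $z=y(t_0)$, $x=y(t)$ and $v=0$. Dividing by $|t-t_0|$ and letting $t\to t_0$ gives $1\le\varepsilon\|y'(t_0)\|$ for every $\varepsilon>0$, which is impossible.
\end{proof}

\subsection{Proving Convergence of the Values and Criticality}\label{sec:core}

If $F$ is convex and $F(q)=F(z)-2\eta$, then \eqref{eq:aux} below is the subgradient inequality. The next lemma obtains it locally without convexity. It makes no claim about the value $F(q)$.

\begin{lemma}[Auxiliary point]\label{lem:aux}
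Let $0\notin D(z)$. For every sufficiently small $r>0$, there are $\eta>0$ and a point $q$ with $\|q-z\|=r$ such that
\begin{equation}\label{eq:aux}
\ip{v}{x-q}\ge F(x)-F(z)+2\eta\qquad\text{whenever }\|x-z\|\le4r\text{ and }v\in D(x).
\end{equation}
\end{lemma}
\begin{proof}
Since $D(z)$ is compact and convex, there are a unit vector $a$ and $\sigma>0$ with $\ip{v}{a}\ge7\sigma$ for all $v\in D(z)$. For small $r$, upper semicontinuity and Lemma~\ref{lem:semi} give
\[
\ip{v}{a}\ge6\sigma\qquad\text{and}\qquad\ip{v}{x-z}\ge F(x)-F(z)-4\sigma r
\]
whenever $\|x-z\|\le4r$ and $v\in D(x)$. Add $r$ times the first inequality to the second, and take $q=z-ra$ and $\eta=\sigma r$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
\emph{Step 1 (The convex computation).}
We absorb the noise by the usual change of variable $u^k=x^k-\sum_{l\ge k}\alpha^l\zeta^l$. Then
\[
u^k-x^k\to0\qquad\text{and}\qquad u^{k+1}=u^k-\alpha^k(v^k+e^k).
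\]
The vectors $v^k$ are bounded, so $x^{k+1}-x^k\to0$.

Let $z$ be any non-critical point, and take $r,q,\eta$ from Lemma~\ref{lem:aux}. Expanding the square gives
\[
\|u^{k+1}-q\|^2=\|u^k-q\|^2-2\alpha^k\bigl(\ip{v^k}{x^k-q}+\beta^k\bigr),
\]
where $\beta^k=\ip{v^k}{u^k-x^k}+\ip{e^k}{u^k-q}-\tfrac12\alpha^k\|v^k+e^k\|^2\to0$. For large $k$ we have $|\beta^k|\le\eta/2$ and $\|u^k-x^k\|\le r$, so that $\|u^k-q\|\le2r$ implies $\|x^k-z\|\le4r$. By \eqref{eq:aux}, for all large $k$,
\begin{equation}\label{eq:trap}
\|u^k-q\|\le2r\ \text{ and }\ F(x^k)\ge F(z)-\eta
\quad\Longrightarrow\quad
\|u^{k+1}-q\|^2\le\|u^k-q\|^2-\eta\alpha^k.
\end{equation}
In particular, $u^k$ cannot leave the ball $q+2r\ball$ while $F(x^k)\ge F(z)-\eta$. This ball is a neighbourhood of $z$.

\emph{Step 2 (The values converge).}
Suppose that the bounded sequence $F(x^k)$ does not converge. By Lemma~\ref{lem:sard}, choose
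\[
\liminf_kF(x^k)<c<c'<\limsup_kF(x^k)
\]
such that $c$ is not a critical value. The values pass from below $c$ to above $c'$ infinitely often. So there are indices $k_i\le l_i$ with $k_i\to\infty$ and
\[
F(x^{k_i-1})<c,\qquad F(x^k)\ge c\quad\text{for }k_i\le k\le l_i,\qquad F(x^{l_i})>c'.
\]
Passing to a subsequence, let $x^{k_i}\to z$. Then also $x^{k_i-1}\to z$, so $F(z)=c$ and $z$ is not critical. Apply Step~1 with $r$ so small that $F<c'$ on $z+4r\ball$. For large $i$ we have $u^{k_i}\in q+2r\ball$, and by \eqref{eq:trap} the points $u^k$ stay in this ball up to $k=l_i$. Hence $\|x^{l_i}-z\|\le4r$ and $F(x^{l_i})<c'$, a contradiction.

\emph{Step 3 (Limit points are critical).}
Suppose that a limit point $z$ is not critical, and apply Step~1 to it. By Step~2, $F(x^k)\to F(z)$, so $F(x^k)\ge F(z)-\eta$ for all large $k$. Moreover, $u^K\in q+2r\ball$ for arbitrarily large $K$. For a large such $K$, induction shows that \eqref{eq:trap} applies at every $k\ge K$. Summing gives $\eta\sum_{k\ge K}\alpha^k\le4r^2$, which contradicts $\sum_k\alpha^k=\infty$.
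\end{proof}

\subsection{Proving Conservativity}

Items 1--4 of Theorem~\ref{thm:main} are now proved, and conservativity was not used. We verify it because the statement in \cite{spbm} mentions it. A locally bounded map $D$ with closed graph and nonempty compact values is \emph{conservative} for $F$ when the chain rule below holds \cite[Lemma~2]{bp}. Our $D$ has closed graph, being upper semicontinuous with compact values.

\begin{lemma}[Chain rule]\label{lem:cons}
Let $y:[0,1]\to\R^n$ be absolutely continuous. For almost every $t$, we have $(F\circ y)'(t)=\ip{v}{y'(t)}$ for all $v\in D(y(t))$.
\end{lemma}
\begin{proof}
For $t\ne t'$, put
\[
\Delta(t,t')=\max_{v\in D(y(t))}\frac{|F(y(t))-F(y(t'))-\ip{v}{y(t)-y(t')}|}{|t-t'|}.
\]
Both $y$ and $F\circ y$ are absolutely continuous, hence differentiable at almost every $t$. Suppose that the chain rule fails at such a $t$. As $t'\to t$, the quantity $\Delta(t,t')$ then has a positive limit, whereas $\Delta(t',t)\to0$ by Lemma~\ref{lem:semi}. So there are rationals $\varepsilon,\tau>0$ with
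\[
\Delta(t',t)<\varepsilon<\Delta(t,t')\qquad\text{whenever }0<|t'-t|<\tau.
\]
These inequalities cannot also hold with $t$ and $t'$ exchanged. Two such times with the same pair $(\varepsilon,\tau)$ are therefore at least $\tau$ apart, so there are only countably many such times.
\end{proof}

\medskip
\noindent\textbf{Conclusion.}
The convergence theorem for SPBM follows from the squared-distance computation for convex functions, applied around an auxiliary point. Tameness is needed only to supply the two curves in Lemmas~\ref{lem:semi} and~\ref{lem:sard}.

\medskip
\noindent\textbf{Limitations.}
As in \cite{spbm}, criticality refers to the averaged field \eqref{eq:field}, and nothing is asserted about feasibility, complementarity or rates. Our argument relies on semismoothness, so it does not replace the continuous-time theory for general path differentiable functions.

\begin{thebibliography}{99}\small

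\bibitem{survey} G.~Bareilles, A.~Gehret, J.~Aspman, J.~Lep\v{s}ov\'a and J.~Mare\v{c}ek. Deep learning as the disciplined construction of tame objects. arXiv:2509.18025, 2025.

\bibitem{bhs} M.~Bena\"im, J.~Hofbauer and S.~Sorin. Stochastic approximations and differential inclusions. \emph{SIAM J. Control Optim.}, 44(1):328--348, 2005.

\bibitem{bdl} J.~Bolte, A.~Daniilidis and A.~Lewis. Tame functions are semismooth. \emph{Math. Program.}, 117:5--19, 2009.

\bibitem{bdls} J.~Bolte, A.~Daniilidis, A.~Lewis and M.~Shiota. Clarke subgradients of stratifiable functions. \emph{SIAM J. Optim.}, 18(2):556--572, 2007.

\bibitem{blp} J.~Bolte, T.~Le and E.~Pauwels. Subgradient sampling for nonsmooth nonconvex minimization. \emph{SIAM J. Optim.}, 33(4):2542--2569, 2023.

\bibitem{bp} J.~Bolte and E.~Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. \emph{Math. Program.}, 188:19--51, 2021.

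\bibitem{bpr} J.~Bolte, E.~Pauwels and R.~R\'ios-Zertuche. Long term dynamics of the subgradient method for Lipschitz path differentiable functions. arXiv:2006.00098, 2020.

\bibitem{spbm} A.~Bos\'ak, A.~Kliachkin, G.~Bareilles, A.~Gehret, A.~Shafiei, J.~Lep\v{s}ov\'a and J.~Mare\v{c}ek. Stochastic penalty-barrier method for constrained machine learning. arXiv:2605.18618, 2026.

\bibitem{cs} E.~Chzhen and S.~Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060, 2026.

\bibitem{clarke} F.~H. Clarke. \emph{Optimization and Nonsmooth Analysis}. SIAM, 1990.

\bibitem{dd} D.~Davis and D.~Drusvyatskiy. Conservative and semismooth derivatives are equivalent for semialgebraic maps. arXiv:2102.08484, 2021.

\bibitem{ddkl} D.~Davis, D.~Drusvyatskiy, S.~Kakade and J.~D. Lee. Stochastic subgradient method converges on tame functions. \emph{Found. Comput. Math.}, 20(1):119--154, 2020.

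\bibitem{vdd} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{en} Yu.~M. Ermoliev and V.~I. Norkin. Stochastic generalized gradient method for nonconvex nonsmooth stochastic optimization. \emph{Cybernet. Systems Anal.}, 34(2):196--215, 1998.

\bibitem{ls} L.~Lai and M.~Song. On the diameter of subgradient sequences in o-minimal structures. Preprint, 2025.

\bibitem{mgn} V.~S. Mikhalevich, A.~M. Gupal and V.~I. Norkin. \emph{Methods of Nonconvex Optimization}. Nauka, 1987. In Russian.

\bibitem{norkin} V.~I. Norkin. Generalized-differentiable functions. \emph{Cybernetics}, 16(1):10--12, 1980.

\bibitem{nurminski} E.~A. Nurminski. \emph{Numerical Methods for Solving Deterministic and Stochastic Minimax Problems}. Naukova Dumka, 1979. In Russian.

\bibitem{qs} L.~Qi and J.~Sun. A nonsmooth version of Newton's method. \emph{Math. Program.}, 58:353--367, 1993.

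\bibitem{shor} N.~Z. Shor. \emph{Minimization Methods for Non-Differentiable Functions}. Springer, 1985.

\bibitem{williams} D.~Williams. \emph{Probability with Martingales}. Cambridge University Press, 1991.

\end{thebibliography}
\end{document}
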